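# Conditional Hardness of Optimization-Based Phylogeny Sampling at Arbitrarily High Temperature

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One way to sample phylogenies is to run a Markov chain on ancestral sequences and keep only the most likely tree for each state. For the Cavender-Farris-Neyman (CFN) model with maximum likelihood branch lengths, this chain is known to mix rapidly at inverse temperatures β of order $1/(NM\ln M)$, where $N$ is the number of taxa and $M$ the number of characters. We ask whether it has a high-temperature phase, that is, whether it mixes rapidly on all inputs for every β below some absolute constant. Under a standard complexity assumption, it does not. For every fixed $0<\beta<1/4$, no quasi-polynomial-time algorithm approximately samples the chain's equilibrium distribution of tree topologies on all inputs, unless NP has randomized quasi-polynomial-time algorithms. Under the randomized exponential time hypothesis, polynomial-time sampling remains impossible when β is as small as a constant times $\ln\ln M/\ln M$. The hard inputs have $M=O(\log N)$ and contain repeated sequences. On these inputs, the small clusters of a sampled tree reveal a nearly minimum vertex cover of a given graph.

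**Key words:** ancestral likelihood, computational complexity, linear programming, Markov chain Monte Carlo, phylogenetic trees.

## 1. INTRODUCTION

Heating is a standard remedy for a phylogenetic sampler that mixes slowly. The likelihood is raised to a power $\beta<1$, in the expectation that a sufficiently flattened distribution will be easy to explore. Few guarantees support this expectation. Random walks on trees in the absence of data are well understood (Diaconis and Holmes, 2002; Féray and Teyssier, 2026), and Štefankovič and Vigoda (2011) proved rapid mixing for data generated on very short branches. On the other hand, Mossel and Vigoda (2005) showed that mixtures of two trees can make the usual rearrangement moves exponentially slow.

Misra et al. (2011) proposed a sampler that makes no rearrangement moves. It changes one character of one ancestral sequence and then solves an integer linear program (ILP) for the best tree on the current sequences. All other trees are pruned from the distribution. For the CFN model, they proved rapid mixing on every input when β is below about $1/(3NM\ln M)$. At that temperature, a step changes the weight of a state by a factor of only $1+O(1/NM)$. It is natural to expect that a small constant β would do. Each ancestor meets only three edges, and for $\beta<1/3$ no sequence is likely for an ancestor even when all the others are known (Section 6.1).

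In this article, we show that this expectation fails, unless NP has randomized quasi-polynomial-time algorithms. For every fixed $\beta\in(0,1/4)$, the pruned distribution cannot be sampled on all inputs in quasi-polynomial time, by this chain or by any other algorithm. This is so even if only the topology is requested. Under the randomized exponential time hypothesis, polynomial-time sampling is also impossible for β as small as a constant times $\ln\ln M/\ln M$.

The closest hardness results we know of concern optimization, which is the case $\beta=\infty$. Maximizing ancestral likelihood is NP-hard (Addario-Berry et al., 2004), and so is approximating the optimal negative log-likelihood within some constant factor (Hauptmann and Lamp, 2008; Foroughmand-Araabi and Goliaei, 2026). The encoding of vertex covers by Steiner points goes back to Day et al. (1986) and Bern and Plassmann (1989). We use that encoding, along with the familiar idea of solving an optimization problem by sampling a distribution concentrated on its good solutions (Jerrum et al., 1986). The new difficulty is to obtain such concentration when β is arbitrarily small.

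Informally, a single mutation costs about $\beta\ln M$, which is large for any fixed β once $M$ is large. At small β this cost is ordinarily outweighed by the number of ways to place the mutation. Suppose, however, that there are nearly as many ancestors as possible sequences. A node then has many equally good parents, and pruning counts all of these choices once. The cost remains while the compensating entropy disappears. Our construction uses this effect to hold part of the tree at a low effective temperature.

We first fix notation and the likelihood model. We then build data sets from graphs, bound their partition functions from above and below, and derive the hardness results.

## 2. NOTATION

We call the elements of $Q=\{0,1\}^M$ *points*. We write $|v|$ for Hamming weight and $d(u,v)$ for Hamming distance, and call two points adjacent if their distance is one. A data set is a list of $N$ points, the *taxa*, with repetition allowed. A state of the sampler is a list $\phi=(\phi_1,\dots,\phi_{N-2})$ of points, the *ancestors*.

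A *tree* is a binary tree with the taxa as leaves and the ancestors as internal nodes, rooted at the last ancestor. Thus the root has three *slots* for children and every other ancestor has two. A tree is *ordered* if each non-root ancestor has a parent of larger index. The *topology* of a tree is its set of splits of the taxa, and a *cluster* is one side of a split.

We write $\tau(G)$ for the size of a minimum vertex cover of a graph $G$. RQP is the class of problems decidable with one-sided error in randomized quasi-polynomial time. The randomized exponential time hypothesis (see Impagliazzo and Paturi, 2001) implies that no randomized algorithm decides 3-SAT on $s$ variables in time $2^{o(s)}$.

## 3. LIKELIHOOD MODEL

In the CFN model, an edge with $k$ mutations has likelihood $p^k(1-p)^{M-k}$, where $p\in[0,1/2]$. As in the mixing analysis of Misra et al. (2011), we use the most likely $p$. The heated likelihood of the edge is then $e^{-\kappa(k)}$, where

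$$\kappa(k)=\beta M\,H\big(\min\{k/M,1/2\}\big)$$

and $H$ is the binary entropy in nats. The function κ is concave and nondecreasing with $\kappa(0)=0$, so it is subadditive. Put $J=\kappa(1)$ and $\kappa_\infty=\beta M\ln2$. For $\beta<1/4$ and large $M$,

$$\beta\ln M\le J\le\beta\ln(eM),\qquad 2J-1\le\kappa(2)\le 2J\le\kappa_\infty\le M/4. \tag{1}$$

The lower bound on $\kappa(2)$ follows from $\kappa(2)\ge2\beta\ln(M/2)$.

**The pruned distribution.** The cost of a tree is the sum of $\kappa(d(u,v))$ over its edges. The ILP of Misra et al. finds an ordered tree $T(\phi)$ of minimum cost. Their chain proposes single-bit changes to φ and has stationary distribution

$$\pi_\beta(\phi)\propto\exp\big(-\mathrm{cost}(T(\phi))\big).$$

Let $\nu_\beta$ be the resulting distribution of the topology of $T(\phi)$. Ties may be broken by any rule. Theorems 1–3 hold with the same proofs if $T(\phi)$ is optimized over all trees rather than ordered ones.

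Although the ILP was introduced as an instance of a hard problem, the ordering makes it easy.

**Lemma 1.** *For fixed rational β, a step of the chain can be simulated in polynomial time, with exponentially small error.*

**Proof.** An ordered tree is an assignment of the taxa and non-root ancestors to distinct slots, with each ancestor assigned to a slot of a later ancestor. Every such assignment is a tree, since following parents leads to the root. Finding $T(\phi)$ is therefore a minimum-cost bipartite matching problem (Schrijver, 2003). The unheated edge likelihoods are rationals of polynomial size, so the costs of paths can be compared exactly. The acceptance probability can then be computed to polynomially many bits. ■

## 4. DATA SETS THAT ENCODE A VERTEX COVER PROBLEM

We use the following consequence of the PCP theorem (Berman and Karpinski, 1999; see also Alimonti and Kann, 2000). There is a constant $\gamma>0$ for which it is NP-hard, given an $n$-vertex graph $G$ of maximum degree three and an integer $t$, to distinguish $\tau(G)\le t$ from $\tau(G)\ge t+3\gamma n$. We may assume that $1/\gamma$ is an integer greater than 2 and that $G$ has no isolated vertices.

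Fix $\varepsilon\in(0,1/4)$, and set $A=40/\gamma$ and $B=\lceil10A/\varepsilon\rceil$. Let $m$ be the least positive integer with $2^m\ge nm^4$, so that $2^m\le2nm^4$. Throughout Sections 4 and 5 we assume

$$m^B\le e^J\le M^{1/4-\varepsilon},\qquad \ln M\le m. \tag{2}$$

In particular, $\beta<1/4$ and $m^A\le M^{\varepsilon/40}$. Asymptotic notation refers to $n\to\infty$ and is uniform over $M$ and β satisfying (2). Set

$$\theta=A\ln m,\qquad \ell=3m^A=3e^\theta,$$

and let $D$ be the power of two in $[me^{2J},2me^{2J})$. Then $D\le M^{1/2-\varepsilon}$ for large $n$.

### 4.1. Placing the graph in a small cube

We route the edges of $G$ along random paths, an idea familiar from Valiant (1982).

**Lemma 2.** *With probability $1-o(1)$, a polynomial-time algorithm does the following. It deletes at most $\gamma n$ edges of $G$, and any resulting isolated vertices, leaving $\tilde G$. It subdivides each edge of $\tilde G$ an even number of times, giving $G'$. It represents the vertices of $G'$ by a set $S\subset\{0,1\}^m$ of distinct even-weight vectors, and the edges by a set $X$ of distinct odd-weight vectors. A vertex and an edge are at distance one exactly when they are incident. Moreover, $|X|\le nm$ and $|S|\le2nm$.*

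**Proof.** Place the vertices of $G$ at independent uniform even-weight vectors. Delete each edge whose ends are at a distance $k\notin[m/4,3m/4]$; this has probability $e^{-\Omega(m)}$. If $k\equiv2\pmod4$, join the ends by a uniformly random shortest path. If $k\equiv0\pmod4$, first flip a random coordinate on which the ends agree, then flip the differing coordinates in random order, and finally flip the first coordinate back. Each path is induced and has length $2\bmod4$. It has at most two vectors at any given distance from either end.

Say that two paths *conflict* if they contain vectors within distance one of each other, disregarding the position of a shared vertex of $G$. For disjoint edges, translation invariance bounds the probability of a conflict by $O(m^3/2^m)=O(1/(nm))$.

For edges sharing a vertex $u$, condition on one path and on the value of $k$ for the other. A vector of the second path at distance $i$ from $u$ is uniform on the sphere of radius $i$ about $u$. At most six vectors of the first path, other than $u$, are within distance one of this sphere. Each is within distance one of at most $m$ vectors of the sphere, and of at most two if $i=1$. The conflict probability is therefore at most

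$$2\Big(\frac{12}{m}+\sum_{2\le i\le 3m/4+1}\frac{6m}{\binom mi}\Big)=O(1/m).$$

Delete every edge involved in a conflict. The expected number of deleted edges is $O(n/m)$, so Markov's inequality applies. The vectors along the surviving paths are alternately the vertices and edges of $G'$. The size bounds hold because there are at most $3n/2$ paths, each of length at most $m+2$. ■

Subdividing an edge twice raises the vertex cover number by one (Poljak, 1974). Hence

$$\tau(G')=\tau(\tilde G)+\tfrac12\big(|X|-|E(\tilde G)|\big)\le n+|X|/2. \tag{3}$$

A *packing* $P$ of $G'$ is a collection of edge-disjoint stars, each with two or three edges. Edges in no star are *loose*. Let $\mathrm{loose}(P)$ be their number, and let $g(P)$ be the number of stars plus $\mathrm{loose}(P)$. Put $j(P)=g(P)-\tau(G')$.

**Lemma 3.** $\displaystyle\sum_{P:\ j(P)\ge\gamma n}e^{-\theta j(P)+\mathrm{loose}(P)}\le e^{3n}m^{-20n}.$

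**Proof.** Call an edge *irregular* unless it lies in a star centered at a subdivision vertex. Let $I$ be the number of irregular edges. Then $\mathrm{loose}(P)\le I\le\mathrm{loose}(P)+3n$, and so

$$g(P)\ge\frac{|X|-I}{2}+\mathrm{loose}(P)\ge\frac{|X|+I}{2}-3n .$$

By (3), $I\le2j+8n\le10j/\gamma$ whenever $j=j(P)\ge\gamma n$. Hence $I\ln(em)\le\theta j/2$, and the summand is at most $m^{-I}e^{-\theta j/2}\le m^{-I}m^{-20n}$.

Each irregular edge is loose or belongs to the star at one of its two ends. The irregular edges and these choices determine $P$, since the other edges form paths that must be divided into consecutive pairs. Thus $\sum_Pm^{-I}\le(1+3/m)^{|X|}\le e^{3n}$. ■

### 4.2. Placing many copies

Write a point as $v=(y,z)$ with $y\in\{0,1\}^m$ and $z\in\{0,1\}^{M-m}$, and call $z$ its *layer*. We select layers using the parity checks of an extended BCH code (MacWilliams and Sloane, 1977). Label the coordinates of $z$ by elements ξ of the field of order $D$, using each label at most $b=\lceil(M-m)/D\rceil$ times. The *syndrome* of $z$ is the sum of $(1,\xi,\xi^3)\in\mathbb F_2\times\mathbb F_D^2$ over the coordinates where $z$ is one.

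Among the nonempty classes of layers with a common syndrome, choose the class $C$ for which

$$\Gamma=\{z\in C:\ M/2+1\le|z|\le M/2+\sqrt M\}$$

is largest. Put $K=|\Gamma|$, and let $\partial C$ be the set of layers adjacent to $C$.

**Lemma 4.** *For large $n$, we have $K\ge|C|/3\ge2^{M-m}/(6D^2)$ and $|\partial C|\le D|C|$. No two layers of $C$ are adjacent. A layer outside $C$ has at most $3b$ neighbors in $C\cup\partial C$.*

**Proof.** The nonempty classes have equal size, and there are at most $2D^2$ of them. Since $m=o(\sqrt M)$, the central limit theorem places more than a third of all layers in the stated range of weights. This proves the bound on $K$. The set $\partial C$ is covered by $D$ classes, and the layers of $C$ all have the same parity.

Let $z\notin C$. If flipping a coordinate takes $z$ into $C$, the label of that coordinate is determined. If flipping a coordinate labeled ξ takes $z$ into $\partial C$, then the syndromes of $z$ and $C$ differ by $(0,\xi+\xi',\xi^3+\xi'^3)$ for some $\xi'\ne\xi$. The identity $\xi^3+\xi'^3=(\xi+\xi')\big((\xi+\xi')^2+\xi\xi'\big)$ shows that this difference determines the pair $\{\xi,\xi'\}$. So at most three labels are involved. ■

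For $z\in\Gamma$, *copy $z$* consists of the *vertex points* $S\times\{z\}$ and the *edge points* $X\times\{z\}$. An edge point is adjacent to the vertex points of its two ends, and to no other vertex or edge point. All its other neighbors are called *walls*. Vertex points, edge points and walls are *special*, and the remaining points are *ordinary*.

There are at most $Knm(m+3D)$ walls. Every special point has weight at least $M/2$ and lies in a layer of $C\cup\partial C$. A special point $(y,z)$ with $z\notin C$ has $y\in X$.

**The data.** Put one taxon at each edge point and ℓ taxa at each wall. These are the *fixed* taxa. The data set $\chi_N$ consists of the fixed taxa together with enough copies of the all-zero sequence, the *fillers*, to make $N$ taxa. Since $N\ge K\ge2^{M/2}$, we always have $M\le2\log_2N$.

**Reading a cover from a topology.** A *block* of copy $z$ is a cluster consisting of at most three taxa at edge points of that copy, whose edges share a vertex in $G'$. Single taxa at edge points are blocks. Since $N>6$, any two blocks are nested or disjoint. The maximal blocks therefore partition the edges of $G'$, and choosing a shared vertex for each gives a vertex cover.

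Our error terms will be measured by

$$\eta=2^M\big(M^{-1+\varepsilon}+e^{\theta-2J}M^{-1/2}\big)+2^mKe^{-J}.$$

Lemma 4 gives $Kn\ge2^M/(48m^6e^{4J})$. Therefore, by (2),

$$\frac{m^2\eta}{Kn}\le48m^8M^{-3\varepsilon}+48m^{A+8}M^{-2\varepsilon}+2m^6e^{-J}=o(1). \tag{4}$$

## 5. PARTITION FUNCTION BOUNDS FOR THE CAVENDER-FARRIS-NEYMAN MODEL

### 5.1. Letting the number of taxa vary

We first remove the fillers from the cost. Define

$$h(v)=\kappa_\infty-\kappa(|v|),\qquad r(v,u)=\kappa(d(v,u))+h(u)-h(v),\qquad\sigma(v)=\kappa(|v|+1)-\kappa(|v|).$$

The function $h$ is nonnegative and nonincreasing in $|v|$, and it vanishes at special points. We call $r(v,u)$ the *reduced cost* of attaching a child at $v$ to a parent at $u$. It satisfies the triangle inequality, and $r(v,v)=0$.

Put $\lambda=e^{\theta-J}$ and $\lambda_v=\lambda e^{h(v)}$. Call $v$ *crowded* if $\lambda_v>1/10$. Call $v=(y,z)$ *central* if $\big||z|-M/2\big|\le\sqrt M\ln M$.

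**Lemma 5.** *For $u\ne v$, we have $0\le J-\sigma(v)\le r(v,u)\le2\kappa(d(v,u))$. Also $\sum_v\lambda_v\le2^{M+1}\lambda$. At most $2^MM^{-1+\varepsilon}$ points are crowded, and at most $2^MM^{-\omega(1)}$ are not central. At central points and their neighbors, $\sigma=O(M^{-1/2}\ln M)$.*

**Proof.** With $k=d(v,u)\ge1$, concavity gives

$$r(v,u)\ge\kappa(k)-\kappa(|v|+k)+\kappa(|v|)\ge J-\sigma(v)\ge0.$$

The upper bound follows from subadditivity.

The entropy bound on binomial tails shows that, for $x>0$, the fraction of points with $h\ge x$ is at most $e^{-x/\beta}$. Integration bounds the average of $e^h$ by $1/(1-\beta)\le2$. Taking $x=J-\theta-\ln10\ge(1-\varepsilon)J$ and using $J/\beta\ge\ln M$ bounds the number of crowded points. The last two claims follow from Hoeffding's inequality and the formula $H'(p)=\ln((1-p)/p)$. ■

Call the fixed taxa and the ancestors *items*. A filler in a slot at $u$ costs $\kappa_\infty-h(u)$. Summing over all slots shows that any tree for $\chi_N$ has cost

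$$\sum_{\text{non-root items}}r(\text{item},\text{parent})-\sum_ih(\phi_i)-2h(\phi_{N-2})+\kappa_\infty\cdot\#\{\text{fillers}\}. \tag{5}$$

Let $E(\phi)$ be the value of the first sum for $T(\phi)$. The other terms do not depend on the tree.

Now let Λ be the following product measure. At each point $v$, it gives mass $\lambda_v^a/a!$ to there being $a$ ancestors, and it gives these ancestors independent uniform *times* in $[0,1)$. We write $a_v$ for the number at $v$. Sorting all ancestors by time gives a list φ and determines $N$. The mass of φ is $\prod_i\lambda_{\phi_i}/(N-2)!$. Define

$$W=\exp\big(2h(\phi_{N-2})-E(\phi)\big)\,\Lambda,$$

restricted to those $N\le4^M$ for which $\chi_N$ is defined. By (5), **conditioning $W$ on $N$ gives exactly $\pi_\beta$ for the data set $\chi_N$.**

We compare $W$ with the explicit product

$$Z_0=Z_{\rm copy}^{K}\prod_{\text{walls}}Z_{\rm wall}\prod_{v\text{ ordinary}}Z_v,$$

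where

$$Z_{\rm copy}=e^{-2J|X|+\theta(|X|-\tau(G'))},\qquad Z_{\rm wall}=e^{e^\theta-J\ell},\qquad Z_v=1+e^{-J}(e^{\lambda_v}-1).$$

### 5.2. States that give no small cover

Call φ *bad* if some optimal tree for φ has at least $\tau(G')+\gamma n$ maximal blocks in every copy. We bound the weight of such states by a linear programming duality argument, in which each slot at a wall carries a price $J$.

**Lemma 6.** $W(\mathrm{bad})\le Z_0\,e^{O(Kn)}m^{-20Kn}$.

**Proof.** Take an optimal tree witnessing that φ is bad. Detach one child of the root, so that every ancestor has two children. Give the root, and the detached child if it is an item, the *charge* $\kappa_\infty$. Charge every other item its reduced cost, plus $J$ if its parent is at a wall. Then

$$E(\phi)\ge\sum\text{charges}-2J\sum_{w\text{ wall}}a_w-2\kappa_\infty. \tag{6}$$

Say that an item *leaves* its point if it has no parent at that point. Wherever there are ancestors, at least one of them leaves. We divide (6) among the ordinary points, the walls and the copies.

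*Ordinary points.* An occupied point $v$ contributes at least $J-\sigma(v)$. Its total weight is thus at most

$$Z_v^+=1+e^{\sigma(v)-J}(e^{\lambda_v}-1).$$

We always have $\ln(Z_v^+/Z_v)\le\sigma(v)\le J\le m$. If $v$ is central and not crowded, then $\ln(Z_v^+/Z_v)=O(\sigma(v)e^{-J}\lambda_v)$. Lemma 5 now gives $\sum_v\ln(Z_v^+/Z_v)=O(m\eta)$.

*Walls.* Every item at a wall $w$ has charge at least $J$, whether or not it leaves. So $w$ contributes at least $J(\ell+a_w)-2Ja_w=J(\ell-a_w)$. Its total weight is at most $e^{-J\ell}\exp(\lambda e^J)=Z_{\rm wall}$.

*Copies.* At each edge point, choose one leaving item and call it the *exit*. It is an ancestor if there is one at that point, and otherwise the taxon. An exit attached to an adjacent vertex point has charge $J$. Any other exit has no parent, has its parent at a wall, or has its parent at distance at least two. Its charge is then at least $2J-1$, by (1).

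Let $s$ be an occupied vertex point. Let $k_s\le3$ be the number of exits it receives from adjacent edge points. Let $e_s\ge1$ be the number of its leaving ancestors, each of which has charge at least $J$. Counting slots gives $2a_s\ge k_s+a_s-e_s$, that is, $a_s+e_s\ge k_s$. Equality forces

$$(a_s,e_s,k_s)=(1,1,2)\quad\text{or}\quad(2,1,3).$$

Call $s$ *tight* if equality holds and its $k_s$ exits are all taxa. In that case the $k_s-1$ ancestors at $s$ form a subtree with $k_s+1$ boundary edges, of which $k_s$ lead to these taxa. The taxa therefore form a block. The tight points thus define a packing $P$, and the copy has at most $g(P)$ maximal blocks. In particular, $j(P)\ge\gamma n$.

Let $F$ be the sum of the charges in the copy, plus $J-\theta=\ln(1/\lambda)$ for each ancestor in it. Let $a'$ be the number of its ancestors that are not at tight points. We claim that

$$F\ge2J|X|-\theta\big(|X|-g(P)\big)-\mathrm{loose}(P)+(J/3-\theta)\,a'. \tag{7}$$

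To see this, let each occupied vertex point give $J$ to each of its $k_s$ exits. Every exit then holds at least $2J$, or at least $2J-1$ if its edge is loose. The point $s$ retains at least $(a_s+e_s-k_s)J-a_s\theta$. There are three cases.

- If $s$ is tight, this amount is $-(k_s-1)\theta$. These terms sum to $-\theta(|X|-g(P))$.
- If $a_s+e_s>k_s$, then $a_s+e_s-k_s\ge\max\{1,a_s-2\}\ge a_s/3$. So $s$ retains at least $a_s(J/3-\theta)$.
- Otherwise $a_s\le2$ and one of the exits is an ancestor. Transfer $2J/3$ from that ancestor's term $J-\theta$ to $s$. Again $s$ retains at least $a_s(J/3-\theta)$.

Each ancestor at an edge point gives at most once, so it retains at least $J/3-\theta$. This proves (7).

The weight of the copy is $e^{-F}/\prod a_v!$. Given $P$, the counts at tight points are determined. Since $e^{\theta-J/3}\le1/m$, summing over all other counts contributes a factor of at most $\exp((|S|+|X|)/m)\le e^{3n}$. By Lemma 3, the total weight of the copy is at most $Z_{\rm copy}e^{6n}m^{-20n}$.

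Multiply these bounds. The root contributes a further factor of at most $e^{4\kappa_\infty}\le e^M$. Both $M$ and $m\eta$ are $o(Kn)$, by (4). ■

### 5.3. States that admit a cheap ordered tree

The lower bound must respect the order of the ancestors and the two-slot capacity at the same time.

**Lemma 7.** *The total mass of $W$ is at least $Z_0\,e^{-O(Kn)}$.*

**Proof.** Let $\delta=1/\lceil\sqrt M\rceil$. Divide $[0,1)$ into consecutive *bins* of length δ, followed by a last bin of length $2\delta$.

Fix a minimum vertex cover of $G'$ and assign each edge to an end in the cover. Every vertex of the cover receives an edge, by minimality. The vertices receiving two or three edges define a packing $P^*$ with $g(P^*)=\tau(G')$.

*Step 1: a product distribution.* Consider the configurations with the following properties.

- No special point has an ancestor in the last bin.
- Each wall has fewer than ℓ ancestors.
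- In each copy, the center of a $k$-edge star of $P^*$ has exactly $k-1$ ancestors, and all other points of the copy are empty.

Define $E_0$ by counting $J$ for each occupied ordinary point, $J(\ell-a_w)$ for each wall, $(k+1)J$ for each $k$-edge star, and $2J$ for each loose edge. Let $\mathbb P$ be the probability measure proportional to $e^{-E_0}\Lambda$ on these configurations. Distinct points are independent under $\mathbb P$.

We compute the normalizing constant. An ordinary point contributes $Z_v$. A copy contributes at least $Z_{\rm copy}2^{-n}(1-2\delta)^{|X|}$. A Poisson variable with mean at most $e^\theta$ reaches $\ell=3e^\theta$ with probability at most $e^{-e^\theta}$. So a wall contributes at least $Z_{\rm wall}\exp(-2\delta e^\theta-2e^{-e^\theta})$. By (2), the logarithmic loss from all walls is at most

$$Knm(m+3D)\big(2\delta e^\theta+2e^{-e^\theta}\big)=o(Kn).$$

The normalizing constant is therefore at least $Z_0e^{-O(Kn)}$. It remains to show that, with $\mathbb P$-probability at least $1/2$,

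$$N\le4^M\qquad\text{and}\qquad E\le E_0+O(m^2\eta). \tag{8}$$

Since $Z_v\ge e^{\lambda_v-J}$, the expected number of ancestors at an ordinary point $v$ in any time interval is at most $\lambda_v$ times its length. Hence $\mathbb EN=O(\ell2^M)$, and $N\le4^M$ with probability $1-o(1)$.

To bound $E$, we attach every non-root item to a distinct slot, with each ancestor attached to a later one. Putting fillers in the remaining slots then gives an ordered tree for $\chi_N$.

*Step 2: local attachments.* At each point, attach every ancestor to the next later one at that point. Call the latest one the *top*. Fill the free slots at a wall with its own taxa. Fill the free slots at the center of a star with the taxa of its edges, at reduced cost $J$ each.

Treat the taxon at a loose edge point $(x,z)$ as though it were at the wall obtained by flipping the first coordinate of $z$. By the triangle inequality, this adds at most $J$ to its eventual cost. Each wall receives at most one such taxon.

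Call the items that are still unattached *exports*. A wall has $\ell-a_w$ exports of its own, and no point has more than $\ell+1$ in all. The part of $E_0$ not yet spent is exactly $J$ per export. Give each exported taxon an independent uniform time outside the last bin, solely to assign it to a bin.

A *supplier* is an ordinary point that is not crowded and whose layer is not in $C$. An export at an ordinary point is *deferred* if the point is not a supplier or the export lies in the last bin. Each deferred export is a top with a free slot, and we reserve that slot. All other exports are *regular*.

A supplier with exactly one ancestor *offers* both slots of that ancestor, or only the unreserved slot if the ancestor lies in the last bin.

*Step 3: regular exports.* An *upper neighbor* of $(y,z)$ is obtained by changing a zero of $z$ to one, and a *lower neighbor* by the reverse change. Put $\mu_v=M\delta e^{-J}\lambda_v/2$. By (2), $\mu_v/\ell=\Omega(M^{2\varepsilon})$.

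Let $v=(y,z)$ be a central point that can hold a regular export. It has $(1/2+o(1))M$ upper neighbors, none of them crowded. If $z\notin C$, all but $3b=o(M)$ of them are suppliers, by Lemma 4. If $z\in C$, then $v$ is special and $y\notin X$, so all of them are suppliers. For each such supplier $u$, we have $\lambda_u=(1-o(1))\lambda_v$ and $Z_u=1+o(1)$.

In any given bin, $u$ offers $2\delta e^{-J}\lambda_u/Z_u$ slots in expectation. This includes the last bin, which is twice as long. So the upper neighbors of $v$ offer $(2+o(1))\mu_v$ slots per bin in expectation.

Conversely, fix such a supplier $u$ and a bin other than the last. A supplier $v'$ has its top in this bin with probability at most

$$\delta e^{-J}\lambda_{v'}e^{\lambda_{v'}}\le1.11\,\delta e^{-J}\lambda_{v'}.$$

The lower neighbors of $u$ that are suppliers thus hold at most $(1.11+o(1))\mu_u$ exports in this bin, in expectation. At most $3b$ lower neighbors of $u$ are special. Together they hold an expected $O(b\delta\ell)=O(\mu_u/m)$ exports in this bin.

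Call a regular export at $v$ in bin $i$ *safe* if all of the following hold.

- The point $v$ is central.
- The upper neighbors of $v$ offer at least $1.5\mu_v$ slots in bin $i+1$.
- Each supplier $u$ among these neighbors has at most $1.5\mu_u$ regular exports of bin $i$ at its lower neighbors.

The counts here are sums of independent variables in $[0,\ell+1]$. By Chernoff's inequality, each count violates its bound with probability $\exp(-\Omega(M^{2\varepsilon}))$. A union bound and Lemma 5 show that the expected number of unsafe regular exports is $2^MM^{-\omega(1)}$.

Form the bipartite graph joining each safe export of bin $i$ to the slots offered in bin $i+1$ at its upper neighbors. Since $\mu_u\le\mu_v$ for an upper neighbor $u$ of $v$, each export has degree at least that of any adjacent slot. Give each edge the reciprocal of its export's degree as weight. The weights sum to one at each export and to at most one at each slot, so Hall's condition holds.

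All safe exports can therefore be attached to distinct slots of later ancestors. Each has reduced cost at most $J$, because $h(u)\le h(v)$.

*Step 4: the remaining exports.* The expected number of deferred exports is $O(\eta)$. Indeed, crowded points supply at most $2^MM^{-1+\varepsilon}$ of them. Other ordinary points in layers of $C$ supply $O(2^m|C|e^{-J})$. Suppliers supply $O(\delta e^{-J}\sum_v\lambda_v)$.

Put $t^*=1-M^{-3}$. Arrange the deferred exports later than $t^*$ in time order, and attach each to the reserved slot of the next. Provided this list is nonempty, its last member is the latest ancestor overall, and hence the root. The expected length of the list is at most $M^{-3}\sum_v\lambda_v\le2^MM^{-3}$, and each attachment costs at most $M$.

Next partition $Q$ into subcubes of dimension $\lceil6\log_2M\rceil$. Within each subcube, link the deferred exports earlier than $t^*$ in the same way. Each attachment costs $O(J\ln M)=O(m^2)$. At most one deferred export per subcube is left over. Including the unsafe exports, at most $2\cdot2^MM^{-6}$ items remain with probability $1-o(1)$, and all are earlier than $t^*$.

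The layers of Γ contain at least $K2^m/2\ge2^M/M$ ordinary points, none of which is a supplier. Independently, each has exactly one ancestor, later than $t^*$, with probability at least $M^{-4}$. With probability $1-o(1)$ there are at least $2^MM^{-5}/2$ such ancestors, so the list above is nonempty. Their second slots are unused. Attach the remaining items to these slots, at cost at most $M$ each.

By Markov's inequality, with probability at least $3/4$ the attachments of this step cost $O(m^2\eta+2^MM^{-2})=O(m^2\eta)$ in total. This proves (8), and (4) completes the proof. ■

## 6. HARDNESS OF SAMPLING AT HIGH TEMPERATURE

The two bounds give a statement that needs no complexity assumption.

**Theorem 1.** *Assume (2), let $n$ be sufficiently large, and let $G'$ be as in Lemma 2. There is an $N\le4^M$ for which the following holds for the data set $\chi_N$. With probability at least $1-e^{-Kn}$, a topology drawn from $\nu_\beta$ has fewer than $\tau(G')+\gamma n$ maximal blocks in some copy.*

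**Proof.** By Lemmas 6 and 7, bad states carry a fraction at most $e^{O(Kn)}m^{-20Kn}\le e^{-Kn}$ of the mass of $W$. This fraction is a weighted average, over $N$, of their probabilities under $\pi_\beta$ for $\chi_N$. ■

By a *sampler* we mean a randomized algorithm that, on every data set with $M\le2\log_2N$, outputs a topology whose distribution is within total variation distance $1/2$ of $\nu_\beta$.

**Theorem 2.** *Fix $0<\beta<1/4$. If a sampler runs in time quasi-polynomial in $NM$, then $\mathrm{NP}\subseteq\mathrm{RQP}$.*

**Proof.** Take $\varepsilon=(1/4-\beta)/2$. Given an instance $(G,t)$, let $M=m^{B'}$ for a fixed integer $B'\ge B/\beta$. By (1), condition (2) holds for large $n$.

Apply Lemma 2, and reject if the embedding fails. Let $\Delta=\tau(G')-\tau(\tilde G)$, which is known from (3). For each power of two $D\le\sqrt M$ and each admissible $N\le4^M$, build $\chi_N$ and run the sampler. Accept if some copy in some output has fewer than $t+\Delta+\gamma n$ maximal blocks.

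If $\tau(G)\le t$, then $\tau(G')\le t+\Delta$. By Theorem 1, we accept with probability at least $1/2-o(1)$. If $\tau(G)\ge t+3\gamma n$, then $\tau(G')\ge t+\Delta+2\gamma n$, since at most $\gamma n$ edges were deleted. Maximal blocks always give a vertex cover, so we never accept.

The running time is $2^{M^{O(1)}}$, and $M=(\log n)^{O(1)}$. ■

**Corollary 1.** *Fix a rational $\beta\in(0,1/4)$. Unless $\mathrm{NP}\subseteq\mathrm{RQP}$, the worst-case mixing time of the chain of Misra et al. (2011) is not bounded by any quasi-polynomial in $NM$.*

**Proof.** Otherwise, simulating the chain by Lemma 1 would give a quasi-polynomial-time sampler. ■

The same construction allows the temperature to grow with the input.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Suppose that $\beta=\beta(M)$ satisfies*

$$c\,\frac{\ln\ln M}{\ln M}\le\beta\le\frac15$$

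*for all large $M$. Under the randomized exponential time hypothesis, no sampler runs in polynomial time.*

**Proof.** Take $\varepsilon=1/40$ and $c=B+1$. Reduce a 3-SAT formula on $s$ variables to an instance $(G,t)$ with $s\le n\le s^{O(1)}$, taking disjoint copies of the graph if necessary. Put $M=\lceil\sqrt s\rceil$. Then $\ln M\le m=O(\ln M)$, and for large $s$,

$$m^B\le(\ln M)^c\le M^\beta\le e^J\le(eM)^{1/5}\le M^{1/4-\varepsilon}.$$

So (2) holds. With a polynomial-time sampler, the algorithm in the proof of Theorem 2 decides the formula in time $2^{O(M)}=2^{O(\sqrt s)}$. ■

### 6.1. Discussion

The hardness does not come from either half of the problem alone. Given the ancestors, the best ordered tree can be found in polynomial time by Lemma 1. Given a fixed tree, the ancestors can be sampled from the heated likelihood by dynamic programming in $O(N4^M)$ arithmetic operations. That is polynomial in $N$ on our inputs.

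Nor are individual ancestors frozen. Changing one ancestor changes the cost of any tree by at most $3\kappa_\infty$. Under $\pi_\beta$, its conditional distribution given all the others therefore gives no sequence probability above $2^{-(1-3\beta)M}$. The information about the vertex cover lies in which points are occupied, rather than in the position of any labeled ancestor.

The restriction $\beta<1/4$ comes from (4). To leave room for the exports of the walls, the copies occupy only about a fraction $M^{-4\beta}$ of the cube. Our error terms per point are about $M^{-1}$ and $M^{-1/2-2\beta}$, and both must be smaller than this fraction. We do not claim that $1/4$ is a threshold, and we prove nothing for larger β. Our lower bounds on running time and mixing time are conditional. They concern worst-case data, not data generated on a tree.

## 7. CONCLUSION

We have shown that, unless $\mathrm{NP}\subseteq\mathrm{RQP}$, the rapid mixing theorem for the optimization-based CFN sampler cannot be extended to any fixed interval $0<\beta<\beta_0$. The obstruction belongs to the pruned distribution itself, so different moves or a replica exchange scheme cannot remove it. A guarantee at such temperatures must restrict the data, for example by excluding inputs with exponentially more taxa than characters. The largest β at which polynomial-time sampling is always possible remains unknown between order $1/(NM\ln M)$ and, under the randomized exponential time hypothesis, order $\ln\ln M/\ln M$.
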